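\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memory Price of Task Conflict in Continual Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual learning (CL) must fit a sequence of tasks while passing only a
bounded state from each task to the next. For sparse regression in dimension
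$p$, the score-preserving continual Lasso of Guo, Li and Xue reproduces the
full-history Lasso with a state of order $p^2$ numbers, and its analysis treats
task conflict and information loss as separate sources of error. We determine
how the risk depends on the size of the state, and find that the two sources are
coupled. Suppose that the task covariances are well conditioned but may differ,
that the best single predictor for the $N$ observations is $s$-sparse, and that
the task conflict is at most $\chi\le1$. With $M\gtrsim sp$ bits of state and
$s\gtrsim\log^2p$, the minimax excess Overall risk is, up to logarithmic factors,
\[
  \frac sN+\frac{sp}{M}\,\min\Big\{\chi,\frac pN\Big\}.
\]
Two polynomial-time learners attain the two branches, and the lower bound holds
for every encoding of the past. At constant conflict, the full-history rate
requires essentially as many bits as the Gram matrix or the raw data, whichever
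is smaller. This remains true for two tasks whose coefficients have at most one
nonzero entry each.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In continual learning (CL), tasks arrive one at a time and the data of a
finished task cannot be read again. Whatever the learner will later need must be
written into a transmitted state, such as a replay buffer \citep{chaudhry2019} or
a quadratic regularizer \citep{zhao2024}. The size of that state limits how well
one predictor can serve all tasks seen so far, which is what the Overall metric
measures.

For high-dimensional sparse regression, \citet{guo2026} introduced the
score-preserving continual Lasso (SP-CL). It transmits the score of the
historical squared loss and recovers the pooled Lasso exactly. Its state contains
a $p\times p$ matrix, as do the states of renewable Lasso methods
\citep{han2021,gao2026}, and is reduced only when the empirical Hessians share a
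known eigenbasis. \citet{guo2026} also split Overall error into an unavoidable
\emph{task conflict} and an avoidable distance to the best single predictor.

Most theory for small states concerns streams without conflict. For i.i.d.\
data, $O(p)$ numbers suffice for the sparse rate
\citep{agarwal2012,steinhardt2014}, and \citet{steinhardt2015} treat memory below
$p$. \citet{li2025} analyze low-rank regularizers for two tasks with a common
optimum, and \citet{chen2022} prove memory lower bounds for realizable
classification. On worst-case data, dense regression needs quadratic space
\citep{dagan2019}. Oblivious sketches for sparse regression need
$\Theta(s\log(p/s)/\epsilon^2)$ rows for relative error $\epsilon$
\citep{mai2023}, a guarantee that gives no compression at the statistical
accuracy $\epsilon\approx s/N$. Table~\ref{tab:position} lists the closest
results.

\begin{table}[t]
\centering
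\caption{Related results on regression with a limited state. The last column
marks lower bounds that hold for every encoding of the past.}
\label{tab:position}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{Work} & \textbf{Sparse} & \textbf{Conflicting tasks} &
\textbf{State} & \textbf{All encodings}\\
\midrule
\citet{steinhardt2015} & $\checkmark$ & $\times$ & below $p$ & $\checkmark$\\
\citet{mai2023} & $\checkmark$ & $\checkmark$ & oblivious sketch & $\times$\\
\citet{li2025} & $\times$ & $\times$ & low-rank regularizer & $\times$\\
\citet{guo2026} & $\checkmark$ & $\checkmark$ & $p^2$ numbers & $\times$\\
\midrule
\textbf{This paper} & $\checkmark$ & $\checkmark$ & from $sp$ to $p^2$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

These results leave three questions open.

\emph{First, is a quadratic state necessary?} The predictor has only $s$ nonzero
entries, and a statistical guarantee does not require exact equivalence with the
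pooled Lasso.

\emph{Second, which statistics should a smaller state contain?} A learner can
spend its bits on examples, on gradients or on a compressed Hessian.

\emph{Third, does conflict cause forgetting?} Conflict and information loss are
separate terms in a risk decomposition. Under a memory budget, the first may
still force the second.

All three are parts of one problem:
\begin{center}
\emph{What is the best Overall performance of a sparse continual learner\\
with $M$ bits of state when its tasks conflict?}
\end{center}

We solve this problem up to logarithmic factors for well-conditioned designs
whose covariance may change between tasks. There are three contributions.
\begin{itemize}
\item \textbf{Compressed score transmission.} An unlabeled replay buffer,
corrected by a few exact scores, adds an error proportional to the conflict
rather than to the noise. A random projection of the score equations adds an
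error that vanishes as the stream grows, whatever the conflict
(Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} No encoding improves on the better of
these two learners (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). This is the
main technical result. Later tasks reveal information about earlier covariances,
and we control this leakage with a covariance that is random at every dyadic
scale.
\item \textbf{Consequences for continual evaluation.} Beyond a baseline of about
$sp$ bits, the full-history rate costs $p\min\{p,N\chi\}$ bits. With less memory,
the minimax learning curve has a plateau at a height proportional to the
conflict, followed by a second descent (Section~\ref{sec:evaluation}).
\end{itemize}

\section{Problem Setup and Evaluation}
\label{sec:setup}

\paragraph{Data and protocol.}
Task $j=1,\ldots,T$ supplies $n_j\ge1$ observations
$y_{ji}=x_{ji}^\T\beta_j^\star+\varepsilon_{ji}$ with $x_{ji}\in\R^p$, collected
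in $(X_j,Y_j)$. Write $N_t=\sum_{j\le t}n_j$, $N=N_T$ and $\pi_{j,t}=n_j/N_t$.
An \emph{$M$-bit learner} passes a string in $\{0,1\}^M$ from each task to the
next. Its new state and its output $\widehat w_t$ are arbitrary functions of the
old state, the whole current batch and a random string that is independent of
the data.

\begin{condition}[Design and noise]
\label{cond:design}
All rows and errors are independent and have mean zero. Rows of task $j$ have
covariance $\Sigma_j$ with eigenvalues in $[\kappa_l,\kappa_u]$. For every unit
vector $v$, the sub-Gaussian norms of $v^\T x_{ji}$ and $\varepsilon_{ji}$ are at
most $K$. Finally, $\norm{\beta_j^\star}_2\le B$.
\end{condition}

This is the design condition of \citet{guo2026}, with bounded coefficients and
with the covariance allowed to depend on the task. We fix constants
$0<\kappa_l\le1/2$, $\kappa_u\ge2$, $K\ge3$ and $B\ge1$. The symbols $c$, $C$ and
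$\lesssim$ involve only these constants.

\paragraph{Overall risk and task conflict.}
Let $\mse_j$ be the population squared error on task $j$, and let
$\overline\Sigma_t=\sum_{j\le t}\pi_{j,t}\Sigma_j$. The best single predictor,
or \emph{generalist}, and the task conflict are
\[
 w_t^\star=\overline\Sigma_t^{-1}\sum_{j\le t}\pi_{j,t}\Sigma_j\beta_j^\star,
 \qquad
 \TC_t=\sum_{j\le t}\pi_{j,t}\norm{\beta_j^\star-w_t^\star}_{\Sigma_j}^2,
\]
where $\norm v_A^2=v^\T Av$. Expanding the square gives, for every $w$,
\begin{equation}
 \sum_{j\le t}\pi_{j,t}\mse_j(w)
 =\sum_{j\le t}\pi_{j,t}\mse_j(\beta_j^\star)+\TC_t
 +\norm{w-w_t^\star}_{\overline\Sigma_t}^2 .
 \label{eq:decomp}
\end{equation}
The last term is the \emph{excess Overall risk}. As in Theorem~2(b) of
\citet{guo2026}, sparsity is imposed on the generalist. Let
$\mathcal P(N,s,\chi)$ contain all streams of $N$ observations, divided into any
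number of tasks, that satisfy Condition~\ref{cond:design},
$\norm{w_T^\star}_0\le s$ and $\TC_T\le\chi$. We study
\[
 \mathfrak R(M)=\inf_{M\text{-bit learners}}\ \sup_{\mathcal P(N,s,\chi)}
 \E\norm{\widehat w_T-w_T^\star}_{\overline\Sigma_T}^2 .
\]

\section{Compressed Score Transmission}
\label{sec:method}

Fix $\delta\in(0,1/2]$ and put $\ell=\log(Np/\delta)$. The learners of this
section use $s$, $\ell$ and the constants of Condition~\ref{cond:design}. They do
not need to know the conflict.

\subsection{From exact scores to surrogate scores}

SP-CL preserves the score $G_t-H_tw$ at every $w$, where
$H_t=\sum_{j\le t}X_j^\T X_j$ and $G_t=\sum_{j\le t}X_j^\T Y_j$. For estimation,
it suffices to have an affine surrogate $\widehat S(w)=\widehat g-\widehat Aw$
that is small at the target and has roughly the right slope in sparse directions.
The matrix $\widehat A$ need not be symmetric.

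Let $k=\lceil16s\kappa_u^2/\kappa_l^2\rceil$ and $B'=B\kappa_u/\kappa_l$, so that
$\norm{w_t^\star}_2\le B'$. Let $\mathrm{HT}_k$ keep the $k$ entries of largest
magnitude. The decoder $\Dec(\widehat S)$ starts at zero, performs
$\lceil C\ell\rceil$ steps
\[
 w\leftarrow\mathrm{HT}_k\{w+\widehat S(w)/\kappa_u\},
\]
and projects the result onto the Euclidean ball of radius $B'$. This is iterative
hard thresholding with relaxed sparsity \citep{jain2014,shen2018}. Write
$\norm v_{(k)}=\max_{|U|\le k}\norm{v_U}_2$ and
$\norm A_{(k)}=\max_{|U|\le k}\norm{A_{UU}}_\op$.

\begin{lemma}[Decoding a surrogate score]
\label{lem:decoder}
Suppose $\norm{\widehat A-A}_{(3k)}\le\kappa_l/2$ for a symmetric $A$ with
eigenvalues in $[\kappa_l,\kappa_u]$. Then every $s$-sparse $w$ with
$\norm w_2\le B'$ satisfies
\[
 \norm{\Dec(\widehat S)-w}_2\le\frac5{\kappa_l}\norm{\widehat S(w)}_{(3k)}+\frac1N .
\]
\end{lemma}

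The argument is standard and is included in Appendix~\ref{app:upper}.

\subsection{Two compressed states}

\paragraph{Score-corrected replay.}
Number the observations consecutively across tasks and fix an integer $m$.
Epoch $0$ contains the first $m$ observations, and epoch $e\ge1$ contains those
with index in $(m2^{e-1},m2^e]$. Cut epoch $e$ into $m$ consecutive strata of
equal length $q_e$, so that $q_0=1$ and $q_e=2^{e-1}$ for $e\ge1$.

For each epoch, the learner stores a center $c_e$ fitted to the earlier data, the
exact score $g_e$ at that center, and a buffer $\mathcal B_e$ with one random
covariate vector per stratum. After $n$ observations its surrogate is
\begin{equation}
 \widehat S_n(w)=\frac1n\sum_e\big\{g_e-\widehat H_e(w-c_e)\big\},
 \qquad \widehat H_e=q_e\sum_{x\in\mathcal B_e}xx^\T .
 \label{eq:replay}
\end{equation}
The error of $\widehat H_e$ is multiplied by the distance from $c_e$ to the final
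target, and the conflict controls that distance. Pairing an exact gradient with
approximate curvature is a known device in variance reduction, iterative
sketching and distributed inference \citep{johnson2013,pilanci2016,jordan2019}.
Here each observation is seen once, so old centers cannot be refreshed.

\begin{algorithm}[H]
\caption{Score-corrected replay}
\label{alg:replay}
\begin{algorithmic}[1]
\State Initialize $c_0=0$; each $g_e$ starts at zero and each $\mathcal B_e$ starts empty
\For{$i=1,\ldots,N$, with $e$ the epoch containing $i$}
 \State \textbf{Exact score:} $g_e\leftarrow g_e+x_i(y_i-x_i^\T c_e)$
 \State \textbf{Sampling:} if $i$ starts a stratum, draw a uniform index from that stratum
 \State \textbf{Buffer:} if $i$ is the drawn index, add $x_i$ to $\mathcal B_e$
 \State \textbf{New center:} if $i$ ends the epoch, set $c_{e+1}=\Dec(\widehat S_i)$
 \State \textbf{Output:} if $i=N_t$ for some $t$, return $\widehat w_t^{\mathrm{rep}}=\Dec(\widehat S_i)$
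\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Projected scores.}
The second learner draws $\Phi\in\R^{m\times p}$ with independent uniform entries
in $\{\pm m^{-1/2}\}$. It stores $\Phi$ and the running sums $\Phi H_t$ and
$\Phi G_t$. Its output $\widehat w_t^{\mathrm{proj}}$ is the decoder applied to
\begin{equation}
 \widehat S(w)=\Phi^\T(\Phi G_t-\Phi H_tw)/N_t .
 \label{eq:projected}
\end{equation}
Both sides of the score equation receive the same projection, so the opposing
pulls of the tasks still cancel at $w_t^\star$. The cost is that the noise of $p$
equations is folded into $m$, as in compressed sensing \citep{arias2011}.

\begin{theorem}[Anytime estimation from a compressed state]
\label{thm:upper}
Assume Condition~\ref{cond:design} and $m\ge Cs\ell$. With probability at least
$1-\delta$, the following bounds hold at every $t\le T$ with
$\norm{w_t^\star}_0\le s$.

\textup{(a)} Score-corrected replay, which uses $O(mp\ell^2)$ bits, satisfies
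\[
 \norm{\widehat w_t^{\mathrm{rep}}-w_t^\star}_{\overline\Sigma_t}^2
 \lesssim\frac{s\ell}{N_t}+\frac{s\ell}m\,\TC_t .
\]

\textup{(b)} If $N_t\ge p$, the projected-score learner, which uses $O(mp\ell)$
bits, satisfies
\[
 \norm{\widehat w_t^{\mathrm{proj}}-w_t^\star}_{\overline\Sigma_t}^2
 \lesssim\frac{s\ell}{N_t}+\frac{s\ell^2}m\,\frac p{N_t} .
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The guarantee at time $t$ needs no
sparsity of the task coefficients or of earlier generalists. Both learners run in
polynomial time and allow batches of size one.

\section{Minimax Risk under Bounded Memory}
\label{sec:theory}

\subsection{A lower bound for every encoding}

\begin{theorem}[Conflict forces information loss]
\label{thm:lower}
Let $N$ be even, $C\log^2p\le s\le p/2$, $0<\chi\le1$ and $M\ge sp$. Consider the
streams in $\mathcal P(N,s,\chi)$ that have two tasks of equal size, Gaussian
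designs with covariance eigenvalues in $[1/2,2]$, and standard Gaussian noise.

\textup{(a)} For every $M$-bit learner, one such stream has
\[
 \E\norm{\widehat w_2-w_2^\star}_{\overline\Sigma_2}^2
 \ge\frac c{\log^7p}\cdot\frac{sp}M\min\Big\{\chi,\frac pN\Big\}.
\]

\textup{(b)} Suppose also that $s\ge C\log N$. For every $M$-bit learner, one
such stream has $\beta_1^\star=0$, $\norm{\beta_2^\star}_0\le1$ and
\[
 \E\norm{\widehat w_2-w_2^\star}_{\overline\Sigma_2}^2
 \ge\frac c{\log^7p}\cdot\frac{sp}M\,\chi\min\Big\{1,\frac pN\Big\}.
\]
\end{theorem}

The two bounds have the same order when $N\le p$ or when $\chi$ is a constant.
The memory constraint is used only once, between the two tasks, and computation
is unrestricted.

\paragraph{Idea of the proof.}
The first task has covariance $I+\Gamma$ and coefficient zero. The second reveals
a noisy copy of $b=(2I+\Gamma)\theta$, where $\theta$ is the sparse generalist.
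The learner must solve this system from a compressed $\Gamma$. A few large
entries of $\theta$ select columns of $\Gamma$, and those columns mask the small
entries of $\theta$.

The difficulty is that $b$ is itself informative about $\Gamma$, as in coding with
side information \citep{wyner1976}. Heuristically, suppose that a selected column
has $r$ entries of size $r^{-1/2}$ and that the learner has $m=M/p$ numbers per
column. It can ignore the mask, at squared error $\chi/r$ per coordinate. It can
also cancel the mask with $m$ linear measurements, at squared error $r/(mN)$. The
smaller of these is at most $\sqrt{\chi/(mN)}$, so no single value of $r$ yields
the bound $\chi/m$.

We therefore superpose masks for all dyadic $r$. Sampling noise hides the widest
and weakest mask, which hides the next one, and so on. A telescoping identity for
the Fisher score makes the leakage add over the levels instead of multiplying.
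Appendix~\ref{app:lower} gives the full proof. It builds on the conditional
expectation formula for the score of a sum \citep{blachman1965}, on Fisher
information bounds under communication constraints \citep{barnes2020}, and on the
passage from Fisher to mutual information by a logarithmic Sobolev inequality
\citep{aras2019}.

\subsection{The minimax rate}

From here on, $\delta=1/N$, so that $\ell\asymp\log(Np)$.

\begin{theorem}[Memory--conflict trade-off]
\label{thm:minimax}
Let $N$ be even, $C\log^2p\le s\le\min\{p/2,N\}$, $0\le\chi\le1$ and
$M\ge Csp\ell^3$. Then
\[
 \frac{c\,\Psi}{\log^7p}\le\mathfrak R(M)\le C\ell^3\Psi,
 \qquad
 \Psi=\frac sN+\frac{sp}M\min\Big\{\chi,\frac pN\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

\paragraph{Rate interpretation.}
With $M^\star=p\min\{p,N\chi\}$, the rate is
\[
 \Psi=\frac sN\Big(1+\frac{M^\star}M\Big).
\]
Below $M^\star$, risk is inversely proportional to memory. The factor
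$\min\{p,N\chi\}$ counts the $p$-dimensional vectors that are worth storing.
Because the noise level is constant, $N\chi$ is the total conflict of the stream
in units of the noise variance. Each such unit costs one stored vector, until the
whole Gram matrix has been paid for.

\section{Continual Evaluation under Bounded Memory}
\label{sec:evaluation}

\paragraph{When a quadratic state is necessary.}
Solving the bounds of Theorems~\ref{thm:lower}(a) and~\ref{thm:minimax} for $M$
gives the next statement.

\begin{corollary}[Memory needed for the full-history rate]
\label{cor:threshold}
Let $N,s,p,\chi$ be as in Theorem~\ref{thm:minimax}. Then
$\mathfrak R(M)\lesssim s\ell/N$ whenever $M\ge C\ell^3(sp+M^\star)$. Conversely,
if $M\ge sp$ and $\mathfrak R(M)\le\Lambda s\ell/N$, then
$M\ge cM^\star/(\Lambda\ell^8)$.
\end{corollary}

Thus the size of the SP-CL state is optimal up to logarithms once $N\chi\ge p$.
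If $N\le p$ and the conflict is constant, the requirement is about $Np$ bits,
the size of the raw data. Theorem~\ref{thm:lower}(b) also separates the generalist
from task-specific predictors. In its streams, each task coefficient can be
estimated from its own batch and stored in $O(\ell)$ bits. At constant conflict,
combining the two tasks into one predictor at the full-history rate still takes
about $p\min\{p,N\}$ bits.

\paragraph{A plateau and a second descent.}
Fix $m=M/p\le p$ and let the stream grow. Table~\ref{tab:phases} shows the three
regimes of $\Psi$. In the middle regime, more data do not improve the rate. The
last two terms of \eqref{eq:decomp} are then both proportional to the conflict
budget, and the avoidable one is about $sp/M$ times that budget. The plateau ends
at $N\approx p/\chi$. After that point, the loss from compression takes the form
of an efficiency factor $p^2/M$.

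\begin{table}[H]
\centering
\caption{Minimax excess Overall risk with $M=mp$ bits, up to logarithmic factors.}
\label{tab:phases}
\small
\begin{tabular}{@{}llcl@{}}
\toprule
Regime & Stream length & Error scale & Attained by\\
\midrule
Full-history rate & $N\le m/\chi$ & $s/N$ & score-corrected replay\\
Plateau & $m/\chi\le N\le p/\chi$ & $s\chi/m$ & score-corrected replay\\
Second descent & $N\ge p/\chi$ & $sp/(mN)$ & projected scores\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined, up to logarithmic factors, the minimax excess Overall risk of
continual sparse regression as a function of memory and task conflict. Conflict
sets the amount of history that must be kept, and two ways of compressing the
historical score are together optimal among all encodings.

We have not optimized the logarithms, and the result does not cover states below
$sp$ bits or sparsity below $\log^2p$. The lower bound uses a change of
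covariance, so it makes no claim about streams with a common covariance. If every
task coefficient must also be sparse, our bounds differ by more than logarithms
when $N\gg p$ and $\chi\ll1$.

\appendix

\section{Proofs for Compressed Score Transmission}
\label{app:upper}

\subsection{The decoder}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Let $S=\operatorname{supp}(w)$ and $\kappa=\kappa_l/\kappa_u$. For a vector $z$,
let $Q$ be the set kept by $\mathrm{HT}_k$ and put $d=|S\setminus Q|$. If $d>0$,
then $|Q\setminus S|\ge k-s+d$, and each entry of $z$ on $Q$ is at least as large
in magnitude as each entry off $Q$. Hence
\[
 \norm{z_{S\setminus Q}}_2^2\le\frac d{k-s+d}\norm{z_{Q\setminus S}}_2^2
 \le\frac sk\norm{(z-w)_{Q\cup S}}_2^2 .
\]
Since $\mathrm{HT}_k(z)-w=(z-w)_{Q\cup S}-z_{S\setminus Q}$, in all cases
$\norm{\mathrm{HT}_k(z)-w}_2\le(1+\kappa/4)\norm{(z-w)_{Q\cup S}}_2$.

Let $v$ be an iterate, $z=v+\widehat S(v)/\kappa_u$ and
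$U=Q\cup S\cup\operatorname{supp}(v)$. Then $|U|\le3k$ and
\[
 (z-w)_U=(I-\widehat A/\kappa_u)_{UU}(v-w)_U+\widehat S(w)_U/\kappa_u .
\]
The matrix has norm at most $1-\kappa/2$. The next iterate is therefore within
$(1-\kappa/4)\norm{v-w}_2+5\norm{\widehat S(w)}_{(3k)}/(4\kappa_u)$ of $w$.
Summing the geometric series gives the bound after $\lceil C\ell\rceil$ steps.
The final projection cannot increase the distance to $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two standard facts \citep[Chapters~2 and~4]{vershynin2018}. First, a sum
of $n$ independent products of two variables with bounded sub-Gaussian norms is
within $C(\sqrt{nx}+x)$ of its mean with probability at least $1-2e^{-x}$.
Second, $\norm A_{(d)}$ is at most twice the maximum of $u^\T Av$ over a fixed set
of at most $(81p)^d$ pairs of $d$-sparse unit vectors.

Outputs and targets have norm at most $B'$, so both claims are trivial when
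$N_t<Cs\ell$. We assume $N_t\ge Cs\ell$ and bound the Euclidean error. Write
$\Sigma_{(i)}$ and $\beta_{(i)}$ for the parameters of observation $i$.

\textbf{Step 1 (Concentration for replay).}
Consider the state after $n\ge Cs\ell$ observations and let
$\bar m=\min\{m,n\}$. Let $\mathcal I_e$ be the indices seen so far in epoch $e$.
Then $|\mathcal I_e|\le\bar mq_e$. Summing over the epochs that have begun,
\begin{equation}
 \sum_e\bar mq_e\le2n,\qquad\sum_e\sqrt{\bar mq_e}\le C\sqrt n .
 \label{eq:geometric}
\end{equation}
The center $c_e$ is $k$-sparse, has norm at most $B'$, and is independent of the
data of epoch $e$. Each stratum contributes one row to the buffer, counted as zero
if the drawn index exceeds $n$. These rows are independent and sub-Gaussian, at
most $\bar m$ strata of an epoch have begun, and
$\E\widehat H_e=\sum_{i\in\mathcal I_e}\Sigma_{(i)}$. The two facts and a union
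bound give, with probability at least $1-\delta/3$, for all such $n$ and $e$,
\begin{equation}
 \Big\|g_e-\sum_{i\in\mathcal I_e}\Sigma_{(i)}(\beta_{(i)}-c_e)\Big\|_\infty
 \le C\sqrt{\bar mq_e\ell},\qquad
 \Big\|\widehat H_e-\sum_{i\in\mathcal I_e}\Sigma_{(i)}\Big\|_{(5k)}
 \le Cq_e\sqrt{\bar ms\ell}.
 \label{eq:conc}
\end{equation}
In particular, the slope $\widehat A=n^{-1}\sum_e\widehat H_e$ is within
$C\sqrt{s\ell/\bar m}\le\kappa_l/4$ of $n^{-1}\sum_{i\le n}\Sigma_{(i)}$ in
$\norm\cdot_{(3k)}$.

\textbf{Step 2 (Error at a prefix).}
Fix $t$ such that $w^\star=w_t^\star$ is $s$-sparse, and let $n\le N_t$. The vector
$w^\star-c_e$ is $2k$-sparse. Substituting \eqref{eq:conc} into
\eqref{eq:replay} and applying Lemma~\ref{lem:decoder} yields
\begin{equation}
 \norm{\Dec(\widehat S_n)-w^\star}_2\lesssim
 \Big\|\frac1n\sum_{i\le n}\Sigma_{(i)}(\beta_{(i)}-w^\star)\Big\|_2
 +\sqrt{\frac{s\ell}n}
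 +\sqrt{\frac{s\ell}{\bar m}}\sum_e\frac{\bar mq_e}n\norm{c_e-w^\star}_2 .
 \label{eq:prefix}
\end{equation}
By Cauchy--Schwarz, the first term is at most $\sqrt{\kappa_uN_t\TC_t/n}$. It is
zero at $n=N_t$, by the definition of $w_t^\star$. If $N_t\le m$, only $c_0=0$
occurs and part~(a) follows.

\textbf{Step 3 (The centers).}
Suppose $N_t>m$ and put $V=N_t\TC_t+m$. We claim that
$\norm{c_e-w^\star}_2\le C_1\sqrt{V/(mq_e)}$ for every epoch begun by time $N_t$.
This holds for $e=0$ if $C_1\ge B'$. The center $c_{e+1}$ is computed at
$n=mq_{e+1}$. If the claim holds through epoch $e$, then \eqref{eq:geometric},
\eqref{eq:prefix} and $s\ell\le V$ give
\[
 \norm{c_{e+1}-w^\star}_2\le C_2\big(1+C_1\sqrt{s\ell/m}\big)\sqrt{V/n},
\]
where $C_2$ does not depend on $C_1$. The induction closes for
$C_1=\max\{B',2C_2\}$ and $m\ge4C_2^2s\ell$. Now \eqref{eq:prefix} at $n=N_t$
bounds the squared error by a constant times
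$s\ell/N_t+s\ell V/(mN_t)$, which is part~(a).

\textbf{Step 4 (Projected scores).}
Let $\widehat\Sigma=H_t/N_t$ and $z=(G_t-H_tw_t^\star)/N_t$, so that $\E z=0$.
With probability at least $1-\delta/6$, at every $t$ with
$N_t\ge\max\{p,Cs\ell\}$,
\[
 \norm z_\infty\le C\sqrt{\ell/N_t},\qquad\norm{\widehat\Sigma}_\op\le C,\qquad
 \norm{\widehat\Sigma-\overline\Sigma_t}_{(3k)}\le C\sqrt{s\ell/N_t}.
\]
The middle bound uses a net of the full sphere, of size $9^p$. Condition on the
data. For fixed $u,v$ and $x\le m$, the first fact gives
$|u^\T(\Phi^\T\Phi-I)v|\le C\norm u_2\norm v_2\sqrt{x/m}$ with probability at
least $1-2e^{-x}$. Outside a further event of probability $\delta/6$, therefore,
\[
 \norm{(\Phi^\T\Phi-I)\widehat\Sigma}_{(3k)}\le C\sqrt{s\ell/m},\qquad
 \norm{(\Phi^\T\Phi-I)z}_\infty\le C\sqrt{\ell/m}\,\norm z_2 .
\]
The slope of \eqref{eq:projected} is thus within $\kappa_l/4$ of
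$\overline\Sigma_t$ in $\norm\cdot_{(3k)}$. Since
$\widehat S(w_t^\star)=\Phi^\T\Phi z$ and $\norm z_2^2\le Cp\ell/N_t$, we have
$\norm{\widehat S(w_t^\star)}_{(3k)}^2\lesssim(s\ell/N_t)(1+p\ell/m)$.
Lemma~\ref{lem:decoder} gives part~(b).

\textbf{Step 5 (Finite precision).}
Outside an event of probability $\delta/3$, all covariate entries and responses
have magnitude at most $C\sqrt\ell$. Store $\sqrt m\,\Phi$ as signs and accumulate
$\sqrt m\,\Phi H_t$ and $\sqrt m\,\Phi G_t$. Every stored number in either learner
is then at most $e^{C\ell}$ in magnitude; larger values are truncated. Round each
stored row, center and increment toward zero, to a multiple of $e^{-C'\ell}$.

A rounded center is still sparse, bounded and independent of its epoch. For large
$C'$, rounding changes each center and each entry of $\widehat g$ and $\widehat A$
by at most $e^{-C'\ell/2}$. The condition of Lemma~\ref{lem:decoder} therefore
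still holds, and each decoding error grows by $O(1/N)$, which the term
$\sqrt{s\ell/n}$ absorbs. Each number takes $O(\ell)$ bits. Replay stores
$O(mp\log N)$ numbers and the projected learner stores $O(mp)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Tools}

Mutual information $\MI$ is measured in nats. The first tool is a vector form of a
known inequality \citep{russo2016}.

\begin{lemma}[Information bounds conditional means]
\label{lem:mean}
Let $V$ be independent of $\mathcal G$ and satisfy
$\E e^{\ip\lambda V}\le e^{v\norm\lambda_2^2/2}$ for all $\lambda$. Then, for every
random element $W$,
\[
 \E\norm{\E[V\mid\mathcal G,W]}_2^2\le2v\,\MI(V;W\mid\mathcal G).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the conditional law of $V$, with mean $\bar V$, and let $P$ be its
unconditional law. The Donsker--Varadhan inequality gives
$\ip\lambda{\bar V}\le\mathrm{KL}(Q\|P)+v\norm\lambda_2^2/2$. Take
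$\lambda=\bar V/v$ and average.
\end{proof}

We also use three classical facts.
\begin{itemize}
\item[(F1)] A $d_1\times d_2$ standard Gaussian matrix has operator norm at most
$\sqrt{d_1}+\sqrt{d_2}+x$ with probability at least $1-e^{-x^2/2}$.
\item[(F2)] A scalar bounded by $h$ in magnitude, observed in independent
$\mathcal N(0,\tau^2)$ noise, conveys at most $\frac12\log(1+h^2/\tau^2)$ nats.
\item[(F3)] A smooth positive density $f$ with respect to the uniform law on
$(\R/2\pi\mathbb Z)^d$ satisfies
$\int f\log f\le\frac12\int\norm{\nabla\log f}_2^2f$. This is the logarithmic
Sobolev inequality on the circle \citep{weissler1980}, tensorized.
\end{itemize}

We bound the Bayes risk under a prior on streams, so the learner's random string
may be fixed. One coordinate, indexed $0$, is reserved for Steps~8 and~9. Until
then, vectors lie in $\R^{p-1}$.

\subsection{The multiscale construction}

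\textbf{Step 1 (The first task).}
Put $r_0=\lfloor s/4\rfloor$ and $r_l=2^lr_0$. Let $L$ be the largest integer with
$(L+2)r_L\le p-1$. Then $1\le L\le\log_2p$ and $r_L\ge p/(8L)$.

Take $r_L$ \emph{sites}. Each site owns two coordinates of type $0$ and one
coordinate of each type $1,\ldots,L$. Remaining coordinates are unused. For
$0\le l\le L$, cut the sites into consecutive \emph{level-$l$ blocks} of size
$r_l$. These partitions are nested.

For $1\le l\le L$, define a square matrix $Z_l$. Its entry $(i,i')$ is standard
Gaussian if $i'$ has type $l$, $i$ has type less than $l$, and their sites lie in
the same level-$l$ block. All other entries are zero, and all Gaussian entries are
independent. Write $Z=(Z_1,\ldots,Z_L)$ and set
\[
 D_l=\frac{Z_l}{16L\sqrt{r_l}},\qquad
 \Gamma=\sum_{l=1}^L(D_l+D_l^\T),\qquad
 \mathcal E=\big\{\norm{Z_l}_\op\le4\sqrt{Lr_l}\text{ for all }l\big\}.
\]
Each $Z_l$ is a direct sum of $(l+1)r_l\times r_l$ Gaussian matrices, and there are
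at most $p$ such matrices in all. By (F1) with $x=\sqrt{r_l}$,
$\Pbb(\mathcal E)\ge1-pe^{-r_0}\ge1/2$. Different $D_l$ use disjoint columns, so
$D_lD_{l'}^\T=0$ for $l\ne l'$. On $\mathcal E$, every partial sum of the $D_l$
therefore has norm at most $1/4$, and $\norm\Gamma_\op\le1/2$.

On $\mathcal E$, the first task has $\Sigma_1=I+\Gamma$, with $\Gamma$ extended by
zero on coordinate $0$, and $\beta_1^\star=0$. Let $W$ be the state that the
learner transmits after this task. Off $\mathcal E$, let $W$ be a special symbol.
Then $W$ determines $1_{\mathcal E}$ and has entropy at most
$\log(2^M+1)\le M$. Put $m_0=M/r_L$, and note that $m_0\ge s\ge r_0$.

\textbf{Step 2 (The hidden vector).}
Draw the following objects independently of each other and of $(Z,W)$.
\begin{itemize}
\item For each site $u$, draw a uniform angle $\phi_u$, its type-$0$ \emph{mark}.
Let $\nu_u=(\cos\phi_u,\sin\phi_u)$ and $\dot\nu_u=(-\sin\phi_u,\cos\phi_u)$,
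placed on the type-$0$ coordinates of $u$.
\item For each $l\ge1$ and each level-$l$ block, \emph{mark} one of its $r_l$
coordinates of type $l$, uniformly.
\item Draw a uniform level-$0$ block $J_0$.
\end{itemize}
Let $J_l$ be the level-$l$ block containing $J_0$, and let $i_l$ be its marked
type-$l$ coordinate. Write $\Omega$ for all marks together with $J_0$, and put
$\omega=(J_0,i_1,\ldots,i_L)$ and $\phi=(\phi_u)_{u\in J_0}$. The marks that do not
appear in $(\omega,\phi)$ are used only in the analysis.

For a radius $\varrho>0$, chosen in Step~8, and a small absolute constant
$c_0\le1$, define
\begin{equation}
 \alpha=\frac\varrho{17L^{3/2}},\qquad a^2=\frac{c_0\alpha^2}{L^3m_0},\qquad
 \theta=16L\alpha\sum_{l=1}^Le_{i_l}+a\sum_{u\in J_0}\nu_u .
 \label{eq:theta}
\end{equation}
Then $\norm\theta_0\le2r_0+L\le s-1$ and
$\norm\theta_2^2\le257L^3\alpha^2\le\varrho^2$. Let
\[
 b=(2I+\Gamma)\theta,\qquad\widetilde b=b+\xi,\qquad
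 \xi\sim\mathcal N(0,\tau^2I),\qquad
 \tau^2=\frac{\alpha^2}{r_{L+1}}\le\frac{\varrho^2}{72p},
\]
with $\xi$ independent of everything else. On $\mathcal E$, we have
$\norm b_2\le5\varrho/2$. The core of the proof is the following bound.

\begin{lemma}[The angles stay hidden]
\label{lem:info}
Under the law conditioned on $\mathcal E$,
$\MI(\phi;W,\omega,\widetilde b)\le r_0/8$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:info}}

Steps~3--6 use the unconditioned law, under which $Z$ is Gaussian.

\textbf{Step 3 (The Fisher score).}
Let $\Pi$ be the orthogonal projection onto the complement of the span of all
$\nu_u$ and all marked coordinate vectors. Then $\Pi\theta=0$ and
$\Pi\dot\nu_u=\dot\nu_u$. The projection acts separately on each site and type,
and it does not depend on $J_0$. For every site $u$, define
\[
 h_{u,0}=2\dot\nu_u,\qquad h_{u,l}=\Pi D_l^\T\dot\nu_u\quad(1\le l\le L),\qquad
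 h_u=\sum_{l=0}^Lh_{u,l}.
\]
Let $\widetilde b^-$ be $\widetilde b$ without the coordinates $i_1,\ldots,i_L$.
For $u\in J_0$,
\[ \partial b/\partial\phi_u=a\Big(2\dot\nu_u+\sum_{l=1}^LD_l^\T\dot\nu_u\Big).
\]
The vector $D_l^\T\dot\nu_u$ is supported on the type-$l$ coordinates of $J_l$, of
which only $i_l$ is marked. Setting the coordinates $i_1,\ldots,i_L$ of this
derivative to zero therefore leaves $ah_u$.

The vector $\phi$ is uniform and independent of $(Z,W,\omega)$. On $\mathcal E$,
the density of $\widetilde b^-$ given $(W,\omega,\phi)$ is a mixture, over bounded
$Z$, of Gaussian densities. We may differentiate under the integral. The posterior
density $f$ of $\phi$ given $(W,\omega,\widetilde b^-)$ thus satisfies
\begin{equation}
 \frac{\partial\log f}{\partial\phi_u}=a\,\E[F_u\mid\mathcal O],\qquad
 F_u=\frac{\ip{h_u}\xi}{\tau^2},\qquad
 \mathcal O=\sigma(W,\omega,\phi,\widetilde b^-).
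 \label{eq:fisher}
\end{equation}
For any family $F'=(F'_u)_{u\in J_0}$, define the seminorm
\[
 \norm{F'}_*^2=\E\Big[1_{\mathcal E}\sum_{u\in J_0}\big(\E[F'_u\mid\mathcal O]\big)^2\Big].
\]
Because $\mathcal E\in\mathcal O$, Jensen's inequality shows that replacing
$\mathcal O$ by a larger $\sigma$-field can only increase the right side. We split
$F$ into $2L+1$ terms and choose a separate enlargement for each.

\textbf{Step 4 (Telescoping over the levels).}
Fix $\Omega$. For $1\le l\le L$, let $\mathcal U_l$ be the image under $\Pi$ of the
span of the coordinates of $J_l$ with type less than $l$. Let
$\mathcal U_{L+1}=\R^{p-1}$, and let $P_l$ project onto $\mathcal U_l$. These
subspaces increase with $l$, and $h_{u,l}\in\mathcal U_{l+1}$ for $u\in J_0$.
Define the masks
\[
 z_l=\frac\alpha{\sqrt{r_l}}\,\Pi Z_le_{i_l}\quad(1\le l\le L),\qquad z_{L+1}=\xi .
\]
They are independent, with $z_l\sim\mathcal N(0,\alpha^2P_l/r_l)$. They are also
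independent of the \emph{marked rows} $\mathcal H=((I-\Pi)Z_l)_{l\le L}$. Put
\[
 V_j=\sum_{l=j}^{L+1}z_l,\qquad
 v_j=\sum_{l=j}^{L+1}\frac{\alpha^2}{r_l}\ge\frac{\alpha^2}{r_j}.
\]
Since $\Pi D_l\theta=z_l$ and $D_l^\T\theta=D_l^\T(I-\Pi)\theta$,
\begin{equation}
 \widetilde b-V_1\ \text{ is a function of }(\Omega,\mathcal H).
 \label{eq:measurable}
\end{equation}

For $1\le j\le L$, define the residual
\[
 R_j=P_j\Big(\frac{V_{j+1}}{v_{j+1}}-\frac{V_j}{v_j}\Big).
\]
Nesting gives $P_j\operatorname{Cov}(V_j)=v_jP_j$ and
$P_j\operatorname{Cov}(V_{j+1},V_j)=v_{j+1}P_j$. Hence $R_j$ is independent of the
whole vector $V_j$, and its covariance is $(v_{j+1}^{-1}-v_j^{-1})P_j$. Finally,
$\xi/\tau^2=V_{L+1}/v_{L+1}$ and $h_{u,l}\in\mathcal U_j$ for $j>l$. Telescoping
yields
\begin{equation}
 F_u=\sum_{l=0}^L\underbrace{\frac{\ip{h_{u,l}}{V_{l+1}}}{v_{l+1}}}_{A_u^{(l)}}
 +\sum_{j=1}^L\underbrace{\ip{h_{u,<j}}{R_j}}_{B_u^{(j)}},
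 \qquad h_{u,<j}=\sum_{l<j}h_{u,l}.
 \label{eq:telescope}
\end{equation}

\textbf{Step 5 (The terms $B^{(j)}$).}
We first show that the state holds little information about any one mask:
\begin{equation}
 \MI\big(z_l;W\bigm|\Omega,(I-\Pi)Z_l,(Z_{l'})_{l'\ne l}\big)\le m_0,
 \qquad1\le l\le L.
 \label{eq:column}
\end{equation}
Fix the marks of types below $l$, which are the only ones that enter $\Pi Z_l$. For
each of the $r_L$ coordinates $i$ of type $l$, let $\iota(i)$ be the information
between $\Pi Z_le_i$ and $W$, given $(I-\Pi)Z_l$ and $(Z_{l'})_{l'\ne l}$. These
columns are conditionally independent, so $\sum_i\iota(i)\le M$. The index $i_l$ is
uniform over the $r_L$ coordinates. The rest of $\Omega$, including $i_l$, is
independent of $Z$, $W$ and the fixed marks. The left side of \eqref{eq:column} is
therefore $\E\,\iota(i_l)\le M/r_L$.

Now let $\mathcal G_j=\sigma(\Omega,\mathcal H,Z_1,\ldots,Z_{j-1})$ and
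$\widehat R_j=\E[R_j\mid\mathcal G_j,V_j,W]$. By \eqref{eq:measurable}, this
conditioning contains $\mathcal O$. It also determines $h_{u,<j}$. The pair
$(R_j,V_j)$ is a function of $\Omega$ and $z_j,\ldots,z_L,\xi$, and $\xi$ is
independent of everything else. Thus
\[
 \MI(R_j;W\mid\mathcal G_j,V_j)\le\MI(z_j,\ldots,z_L;W\mid\mathcal G_j)
 =\sum_{l=j}^L\MI(z_l;W\mid\mathcal G_j,z_j,\ldots,z_{l-1})\le Lm_0 .
\]
The last step enlarges each conditioning to the one in \eqref{eq:column}. This
cannot decrease the information, because $z_l$ is independent of the enlarged
conditioning given $\Omega$. Given $\Omega$, the residual $R_j$ is independent of
$(\mathcal G_j,V_j)$, so Lemma~\ref{lem:mean} gives
\[
 \E\norm{\widehat R_j}_2^2\le2Lm_0/v_{j+1}.
\]

It remains to show that only a fraction $r_0/r_j$ of this quantity affects $J_0$.
The variables $R_j$ and $V_j$ depend on $J_0$ only through $J_j$, and
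$\mathcal H$ does not depend on $J_0$ at all. Hence $\widehat R_j$ is a function of
$J_j$, the marks, $Z$, $W$ and $\xi$. Given these, $J_0$ is uniform among the
level-$0$ blocks of $J_j$. Moreover,
\[
 h_{u,<j}=\Big(2I+\Pi\sum_{1\le l<j}D_l^\T\Big)\dot\nu_u,
\]
where the matrix has norm at most $3$ on $\mathcal E$ and the $\dot\nu_u$ are
orthonormal. Consequently
\begin{equation}
 \norm{B^{(j)}}_*^2
 \le\frac{r_0}{r_j}\,\E\Big[1_{\mathcal E}\sum_{u\in J_j}\ip{h_{u,<j}}{\widehat R_j}^2\Big]
 \le\frac{r_0}{r_j}\cdot\frac{18Lm_0}{v_{j+1}}
 \le\frac{36Lr_0m_0}{\alpha^2}.
 \label{eq:B}
\end{equation}

\textbf{Step 6 (The terms $A^{(l)}$).}
For $l=0$, the unconditional second moment suffices:
\[
 \norm{A^{(0)}}_*^2\le\frac{4r_0}{v_1}\le\frac{8r_0^2}{\alpha^2}\le\frac{8r_0m_0}{\alpha^2}.
\]
For $1\le l\le L$, let
\[
 \mathcal F_l=\sigma\big(\Omega,\xi,(Z_{l'})_{l'\ne l},Z_l-\Pi Z_l\Pi\big),\qquad
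 \widehat Z_l=\E[\Pi Z_l\Pi\mid\mathcal F_l,W].
\]
Since $\Pi e_{i_l}=0$, the field $\mathcal F_l$ determines $\mathcal H$ and every
mask. Together with $W$, it therefore contains $\mathcal O$. Given $\Omega$, the
matrix $\Pi Z_l\Pi$ is an orthogonal projection of the Gaussian array $Z_l$ and is
independent of $\mathcal F_l$. Lemma~\ref{lem:mean} gives
$\E\norm{\widehat Z_l}_F^2\le2M$. We also have
\[
 \E[A_u^{(l)}\mid\mathcal F_l,W]=\frac{\ip{\widehat h_u}{V_{l+1}}}{v_{l+1}},\qquad
 \widehat h_u=\frac{\widehat Z_l^\T\dot\nu_u}{16L\sqrt{r_l}}=\Pi\widehat h_u .
\]

The matrix $\widehat Z_l$ is a function of $Z$, $W$ and the marks of types at most
$l$, because the remaining marks, $J_0$ and $\xi$ are independent of these.
Condition on $Z$, $W$, the marks of types at most $l$, and $J_0$, and write $\E'$
for the remaining expectation. For $l<j\le L$, the index $i_j$ is still uniform
over $r_j$ columns. On $\mathcal E$,
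\[
 \E'\ip{\widehat h_u}{z_j}^2
 \le\frac{\alpha^2}{r_j}\cdot\frac{\norm{Z_j^\T\widehat h_u}_2^2}{r_j}
 \le\frac{16L\alpha^2}{r_j}\norm{\widehat h_u}_2^2 .
\]
The final bound also holds for $z_{L+1}=\xi$. Minkowski's inequality and the
geometric growth of $r_j$ give
$\E'\ip{\widehat h_u}{V_{l+1}}^2\le CLv_{l+1}\norm{\widehat h_u}_2^2$. Averaging
over $J_0$, which is independent of $\widehat Z_l$ and the angles, we obtain
\begin{equation}
 \norm{A^{(l)}}_*^2
 \le\frac{CL}{v_{l+1}}\cdot\frac{r_0}{r_L}\cdot\frac{\E\norm{\widehat Z_l}_F^2}{r_l}
 \le\frac{C'Lr_0m_0}{\alpha^2}.
 \label{eq:A}
\end{equation}

\textbf{Step 7 (From Fisher information to mutual information).}
By \eqref{eq:telescope}, Steps~5 and~6, and the triangle inequality,
$\norm F_*^2\le CL^3r_0m_0/\alpha^2$. From now on, condition on $\mathcal E$. This
does not change the posterior $f$, since $W$ determines $1_{\mathcal E}$. By (F3),
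\eqref{eq:fisher} and \eqref{eq:theta},
\[
 \MI(\phi;W,\omega,\widetilde b^-)\le\frac{a^2\norm F_*^2}{2\Pbb(\mathcal E)}
 \le Cc_0r_0\le\frac{r_0}{16}
\]
for small $c_0$. Each of the $L$ omitted coordinates is a number bounded by
$5\varrho/2$, observed in fresh noise of variance $\tau^2$, and
$\varrho^2/\tau^2=578L^3r_L$. By (F2) and the chain rule, they add at most
$CL\log p$ nats. This is at most $r_0/16$ because $s\ge C\log^2p$. \qed

\subsection{Reduction to continual regression}

\textbf{Step 8 (The second task).}
We remain conditioned on $\mathcal E$ and extend $\theta$ and $b$ by zero on
coordinate $0$. With equal batch sizes and $\beta_1^\star=0$, the generalist is the
solution of
\begin{equation}
 \Sigma_1w_2^\star=\Sigma_2(\beta_2^\star-w_2^\star).
 \label{eq:normal}
\end{equation}
Taking $w=0$ in \eqref{eq:decomp} shows that
$\TC_2\le\frac12\norm{\beta_2^\star}_{\Sigma_2}^2$.

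For part~(a), set
\[
 \gamma=1,\qquad\varrho^2=\tfrac19\min\{\chi,p/N\},\qquad
 \Sigma_2=I,\qquad\beta_2^\star=b .
\]
Then $w_2^\star=\theta$ solves \eqref{eq:normal}, $\norm{\beta_2^\star}_2\le1$ and
$\TC_2\le\chi$.

For part~(b), set
\[
 \gamma^2=\chi/9,\qquad\varrho^2=\tfrac1{36}\gamma^2\min\{1,p/N\},\qquad
 \zeta=b/\gamma,
\]
so that $\norm\zeta_2\le1/2$. A row of the second task has standard Gaussian
entries $x'$ off coordinate $0$. Its coordinate $0$ is $\zeta^\T x'$ plus an
independent standard Gaussian. Thus
\[
 \Sigma_2=I+e_0\zeta^\T+\zeta e_0^\T+\norm\zeta_2^2e_0e_0^\T .
\]
On the span of $e_0$ and $\zeta$, this matrix has determinant $1$ and trace at most
$9/4$, so its eigenvalues lie in $[1/2,2]$. Put
\[
 \eta=\gamma(1+\norm\zeta_2^2)-\zeta^\T\theta,\qquad\mu=\eta+\gamma,\qquad
 \beta_2^\star=\mu e_0 .
\]
Then $w_2^\star=\theta+\eta e_0$, because both sides of \eqref{eq:normal} equal
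$(I+\Gamma)\theta+\eta e_0$. Also $|\mu|\le5\gamma/2\le1$ and
$\TC_2\le4\gamma^2\le\chi$.

In both cases, every realization is a stream of the kind required by the theorem.

\textbf{Step 9 (Simulating the second batch).}
Let $n=N/2$, and let $X'$ be the second design without column $0$. It is standard
Gaussian and independent of $(Z,W,\Omega)$. By (F1), the event
$\norm{X'}_\op^2\le6(N+p)$ has probability at least $1/2$. Fix any such $X'$. In
both cases,
\[
 \tau^2\norm{X'}_\op^2\le\varrho^2(1+N/p)/12\le\gamma^2 .
\]
Draw $g'\sim\mathcal N(0,\gamma^2I_n-\tau^2X'X'^\T)$ independently, and put
$o=X'\widetilde b+g'$. Given $(Z,W,\Omega)$, the vector $o$ has law
$\mathcal N(X'b,\gamma^2I_n)$.

In part~(a), we may take $Y_2=o$, and column $0$ is independent noise. The second
batch then adds no information about $\phi$ to $(W,\omega,\widetilde b)$.

In part~(b), we may take column $0$ to be $X^0=o/\gamma$, which again adds no
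information. The responses are $Y_2=\mu X^0+\varepsilon$. Given $X^0$, they amount
to one observation of $\mu$ with noise variance $\norm{X^0}_2^{-2}$. Since
$\E\norm{X^0}_2^2\le3(N+p)$, (F2) and Jensen's inequality show that they add at
most $\frac12\log\{1+3(N+p)\}\le r_0/8$ nats.

\textbf{Step 10 (The risk).}
Let $\mathcal D$ consist of $W$, $\omega$, $\widetilde b$ and the second batch. The
output $\widehat w_2$ is a function of $\mathcal D$. By Lemma~\ref{lem:info} and
Step~9, $\MI(\phi;\mathcal D)\le r_0/4$.

On the type-$0$ coordinates of $J_0$, the generalist equals $a\nu$, where
$\nu=(\cos\phi_u,\sin\phi_u)_{u\in J_0}$ has squared norm $r_0$. By Hoeffding's
lemma, $\nu$ satisfies the hypothesis of Lemma~\ref{lem:mean} with $v=1$. Hence,
for each fixed $X'$ as above,
\[
 \E\norm{\widehat w_2-w_2^\star}_2^2
 \ge a^2\big(r_0-\E\norm{\E[\nu\mid\mathcal D]}_2^2\big)\ge a^2r_0/2 .
\]
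Averaging over $X'$ and using $\overline\Sigma_2\succeq I/2$, the Bayes risk is at
least
\[
 \frac{a^2r_0}8=\frac{c_0\,\varrho^2r_0r_L}{8\cdot289\,L^6M}
 \ge\frac{c\,\varrho^2sp}{M\log^7p}.
\]
Some stream has at least this risk. Substituting the two values of $\varrho$ proves
parts~(a) and~(b). \qed

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/N$. Outputs and
targets are bounded, so the failure event contributes $O(1/N)$ to the expected
risk. If $\chi\le p/N$, use replay with $m=\lfloor cM/(p\ell^2)\rfloor$. Otherwise
$N>p/\chi\ge p$, and we use projected scores with $m=\lfloor cM/(p\ell)\rfloor$.
The assumption on $M$ gives $m\ge Cs\ell$ in both cases, and
\[
 \mathfrak R(M)\lesssim\frac{s\ell}N+\frac{sp\ell^3}M\min\Big\{\chi,\frac pN\Big\}.
\]
This display also proves the first claim of Corollary~\ref{cor:threshold}.

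For the lower bound, Theorem~\ref{thm:lower}(a) supplies the second term of $\Psi$
and the converse in Corollary~\ref{cor:threshold}. For the first term, take one
task with standard Gaussian design and noise. Let its coefficient be
$\sigma/(2\sqrt N)$ on the first $s$ coordinates and zero elsewhere, with $\sigma$
uniform in $\{\pm1\}^s$. This stream has no conflict. The information between
$\sigma$ and the data is at most the Kullback--Leibler divergence from the model
with coefficient zero, which equals $s/8$. By Lemma~\ref{lem:mean}, every estimator
has Bayes risk at least $(s-s/4)/(4N)=3s/(16N)$. Taking the larger of the two lower
bounds completes the proof. \qed

\end{document}
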